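\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\Oc}{\mathcal O}
\newcommand{\eps}{\epsilon}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Overall Complexity Bound for Nonsmooth
Riemannian Difference-of-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
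\maketitle

\begin{abstract}
The main theorem of Jiang, Xu, Cai, and Liu states that an $\eps$-Riemannian
critical point of a nonsmooth difference-of-convex (DC) problem on a submanifold
can be found with $\Oc(\eps^{-2})$ gradients and retractions and
$\Oc(\eps^{-3})$ proximal mappings. Their proof combines a nonmonotone
inexactness framework, duality for the subproblems, and an optimal method for
minimizing gradient norms. We prove these bounds, under the same assumptions,
from the descent inequality and the Cauchy--Schwarz inequality. The proof
replaces each subproblem by a fixed number of plain gradient steps on a Moreau
envelope in the tangent space. It quotes no convergence theorem. Adding momentum
lowers the proximal count to $\Oc(\eps^{-5/2})$. Separately, we give short
proofs for the original framework and the original algorithm. The stopping test
of the latter can fail forever, and we replace it by a simpler one that works
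for all admissible parameters.
\end{abstract}

\noindent\textbf{Key words.} DC optimization, Riemannian optimization, Moreau
envelope, gradient sliding, overall complexity

\noindent\textbf{MSC codes.} 90C26, 90C60, 65K05

\section{Introduction}
Let $\M$ be a Riemannian submanifold of a finite-dimensional Euclidean space
$\E$. We are concerned with the cost of finding an approximate critical point of
\begin{equation}\label{prob}
 \min_{x\in\M}\ \{F(x):=f(x)+h(x)-g(x)\}.
\end{equation}
The setting is that of Jiang, Xu, Cai, and Liu \cite{JXCL}.

\begin{assumption}\label{as:f}
(i) The function $f:\E\to\R$ is smooth and $L_f^0$-Lipschitz, and for some
$L_f\ge0$,
\[
 f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac{L_f}{2}\|y-x\|^2
 \qquad\forall\,x,y\in\E .
\]
(ii) The functions $h,g:\E\to\R$ are convex, with Lipschitz constants $L_h^0>0$
and $L_g^0$. Proximal mappings of $h$ and subgradients of $g$ are available.

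\noindent(iii) The value $F^\star:=\inf_{\M}F$ is finite.
\end{assumption}

Taking $L_h^0>0$ costs nothing. In \cite{JXCL}, (iii) comes from a compact, and
tacitly nonempty, level set.

\subsection{Motivating example}
Let $h=\gamma\|\cdot\|_1$ with $\gamma>0$, and let $g(x)$ be $\gamma$ times the
sum of the $k$ largest absolute entries of $x$. Then $h-g$ vanishes exactly on
the $k$-sparse vectors \cite{GTT}. On the Stiefel manifold this penalty gives a
model for sparse principal component analysis. Its exactness on the sphere is
the subject of \cite[Section 3]{JXCL}. That question is independent of the
complexity theorem and is not treated here.

\subsection{Related works}
\paragraph{Proximal methods on tangent spaces.}
ManPG \cite{CMSZ} handles $g=0$ with $\Oc(\eps^{-2})$ exactly solved
subproblems. The inexact Riemannian proximal DC (iRPDC) framework retains this
count for general $g$ and inexact solutions \cite[Theorem 4.4]{JXCL}. Its
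instance iRPDC-AR applies accumulative regularization (AR) \cite{LOZ} to the
dual subproblems, which leads to the main result \cite[Theorem 5.7]{JXCL} shown
in Table~\ref{tab}. Related overall bounds rely on accelerated inner solvers
with primal-dual stopping tests \cite{ZYMX}, or with dual residual tests in the
stochastic setting \cite{Zhang}.

\paragraph{Smoothing and single-loop methods.}
Gradient descent on a smoothed objective \cite{Nes05} needs $\Oc(\eps^{-3})$
steps for nonconvex problems, in Euclidean space \cite{BW} and on manifolds
\cite{BR,PWHD}. RADA-DC \cite{XJZLS} obtains this bound for \eqref{prob} with
the smoothing parameter that we use below. These manifold methods pay for a
gradient and a retraction at every step. The ADMM in \cite{SDH} needs only
$\Oc(\eps^{-2})$ steps, but assumes $g=0$ and an additional compatibility
condition between $h$ and $\M$.

Our ingredients have Euclidean precedents. Reusing one gradient of $f$ for many
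cheap steps is Lan's gradient sliding \cite{Lan}. Smoothing inside a prox-linear
method appears in Drusvyatskiy and Paquette \cite{DP}, the closest precedent for
our approach. Kong and Monteiro \cite{KM} obtained the exponent $5/2$ for
min-max problems by smoothing and acceleration.

\begin{table}[t]
\centering\small
\caption{Evaluations needed to reach an $\eps$-Riemannian critical point of
\eqref{prob}.}\label{tab}
\smallskip
\begin{tabular}{lccl}
\hline
Algorithm & gradients, retractions & proximal mappings & inner method\\
\hline
RADA-DC \cite{XJZLS} & $\Oc(\eps^{-3})$ & $\Oc(\eps^{-3})$ & single loop\\
iRPDC-AR \cite{JXCL} & $\Oc(\eps^{-2})$ & $\Oc(\eps^{-3})$ & AR on the dual\\
Theorem~\ref{thm:main} & $\Oc(\eps^{-2})$ & $\Oc(\eps^{-3})$ & gradient steps\\
Corollary~\ref{cor} & $\Oc(\eps^{-2})$ & $\Oc(\eps^{-5/2})$ & accelerated steps\\
\hline
\end{tabular}
\end{table}

\subsection{Our contributions}
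(i) \emph{An elementary proof of the overall bound} (Theorem~\ref{thm:main}).
We take gradient steps in one tangent space and record the root mean square of
the gradients encountered. This one number bounds the displacement, measures the
decrease, and certifies criticality. Nothing is compared with the solution of a
subproblem, so no inexactness criterion, dual problem, or inner convergence rate
is needed. The algorithm differs from iRPDC-AR but has the same guarantees. It
also accepts arbitrary curvature estimates from a fixed interval, uses a
linesearch, and needs no problem constant other than $L_h^0$.

(ii) \emph{The statements about iRPDC itself.} We prove
\cite[Theorem 4.4]{JXCL} as stated. Read literally, \cite[Theorem 5.7]{JXCL}
cannot be proved, because the printed algorithm need not stop
(Example~\ref{ex}). We prove it for the whole parameter range after simplifying
the stopping test and correcting a misprint in the inner step count.

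Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:main} proves (i)
and its accelerated variant. Section~\ref{sec:orig} proves (ii) and is not
needed for (i). Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:pre}
Let $P_x$ be the orthogonal projector onto the tangent space $\T_x\M$. As in
\cite{JXCL}, the retraction $\Retr_x:\T_x\M\to\M$ obeys the bounds of
\cite{BAC}.

\begin{assumption}\label{as:r}
For some $\iota_1,\iota_2>0$ and all $x\in\M$, $\eta\in\T_x\M$,
\[
 \|\Retr_x(\eta)-x\|\le\iota_1\|\eta\|,\qquad
 \|\Retr_x(\eta)-x-\eta\|\le\iota_2\|\eta\|^2 .
\]
\end{assumption}

The next definition is \cite[Definition 2.3]{JXCL}, written out as in
\cite{XJZLS}.

\begin{definition}
A point $x\in\M$ is an \emph{$\eps$-Riemannian critical point} of \eqref{prob}
if there are $y\in\E$, $\zeta\in\partial h(y)$, and $\xi\in\partial g(x)$ with
\[
 \|y-x\|\le\eps,\qquad \|P_x(\nabla f(x)+\zeta-\xi)\|\le\eps .
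\]
\end{definition}

For $\nu>0$, the Moreau envelope of $h$ is
$h_\nu(z):=\min_y\{h(y)+\|y-z\|^2/(2\nu)\}$. The minimizer is
$\prox_{\nu h}(z)$, and we put $\zeta_\nu(z):=(z-\prox_{\nu h}(z))/\nu$. The
following properties are standard.

\begin{lemma}\label{lem:env}
Let $z,d\in\E$ and $y=\prox_{\nu h}(z)$. Then
\begin{itemize}
\item[\rm(a)] $\zeta_\nu(z)\in\partial h(y)$ and $\|y-z\|\le\nu L_h^0$;
\item[\rm(b)] $h_\nu$ is convex and $L_h^0$-Lipschitz, and
$h-\nu(L_h^0)^2/2\le h_\nu\le h$;
\item[\rm(c)] $h_\nu(z+d)\le h_\nu(z)+\ip{\zeta_\nu(z)}{d}+\|d\|^2/(2\nu)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the optimality condition for $y$, together with the bound $L_h^0$ on
subgradients of $h$. For (b), write
$h_\nu(z)=\min_w\{h(z-w)+\|w\|^2/(2\nu)\}$. The expression in braces is jointly
convex and $L_h^0$-Lipschitz in $z$. It equals $h(z)$ at $w=0$ and is at least
$h(z)-L_h^0\|w\|+\|w\|^2/(2\nu)\ge h(z)-\nu(L_h^0)^2/2$. For (c), expand the
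square in $h_\nu(z+d)\le h(y)+\|z+d-y\|^2/(2\nu)$.
\end{proof}

Throughout, $x_0\in\M$ is the initial point and $\Delta:=F(x_0)-F^\star$. The
symbol $\Oc$ refers to $\eps\in(0,1]$.

\section{A smoothed algorithm and its complexity}\label{sec:main}
\subsection{Majorization}
For $x\in\M$, choose $\xi_x\in\partial g(x)$ and set
\[
 p_x:=P_x(\nabla f(x)-\xi_x),\qquad
 L:=2\iota_2(L_f^0+L_g^0+L_h^0)+\iota_1^2L_f .
\]
We first reprove the usual majorization (cf.\ \cite{CMSZ} and
\cite[Lemma 4.1]{JXCL}). What matters is that $L$ does not change when $h$ is
replaced by $h_\nu$, however small $\nu$ is.

\begin{lemma}\label{lem:maj}
Let Assumptions~\ref{as:f} and~\ref{as:r} hold, and let $H:\E\to\R$ be convex
and $L_h^0$-Lipschitz. Put $\Phi:=f+H-g$ and
$m_x(\eta):=\ip{p_x}{\eta}+H(x+\eta)-H(x)$. Then, for $x\in\M$,
$\eta\in\T_x\M$, and $\tau\in[0,1]$,
\[
 \Phi(\Retr_x(\tau\eta))\le\Phi(x)+\tau m_x(\eta)+\tfrac L2\tau^2\|\eta\|^2 .
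\]
\end{lemma}
\begin{proof}
Write $z=\Retr_x(\tau\eta)=x+\tau\eta+e$, so that
$\|e\|\le\iota_2\tau^2\|\eta\|^2$. The descent inequality for $f$ and the
convexity of $g$ give
\[
 (f-g)(z)\le(f-g)(x)+\tau\ip{p_x}{\eta}+(L_f^0+L_g^0)\|e\|
 +\tfrac{L_f}2\iota_1^2\tau^2\|\eta\|^2 .
\]
Add $H(z)\le H(x+\tau\eta)+L_h^0\|e\|\le
H(x)+\tau\big(H(x+\eta)-H(x)\big)+L_h^0\|e\|$.
\end{proof}

\subsection{The algorithm and its complexity}\label{sec:alg}
For the rest of this section, take
\[
 \nu:=\eps/(2L_h^0),\qquad H:=h_\nu ,
\]
and let $\Phi$ and $m_x$ be as in Lemma~\ref{lem:maj}. Given $x\in\M$ and a
curvature estimate $\ell>0$, start from $\eta^0=0$ and take
$N:=\lceil1/(\nu\ell)\rceil$ steps in $\T_x\M$:
\begin{equation}\label{inner}
 v^t=p_x+P_x\zeta_\nu(x+\eta^t),\qquad
 \eta^{t+1}=\eta^t-\frac{v^t}{\ell N},\qquad t=0,\dots,N-1 .
\end{equation}
The output is
\begin{equation}\label{out}
 \eta:=\eta^N,\qquad r:=\Big(\frac1N\sum_{t<N}\|v^t\|^2\Big)^{1/2}.
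\end{equation}

\begin{lemma}\label{lem:key}
The output \eqref{out} satisfies
\begin{equation}\label{key}
 \|\eta\|\le r/\ell,\qquad m_x(\eta)\le-r^2/(2\ell).
\end{equation}
If $r\le\min\{1,\ell/2\}\,\eps$, then $x$ is an $\eps$-Riemannian critical point
of \eqref{prob}.
\end{lemma}
\begin{proof}
Let $\alpha=1/(\ell N)$, so that $\alpha\le\nu$. By Cauchy--Schwarz,
$\|\eta^t\|\le\alpha\sum_{i<N}\|v^i\|\le r/\ell$ for every $t\le N$. Since $v^t$
is the tangent component of $p_x+\zeta_\nu(x+\eta^t)$, Lemma~\ref{lem:env}(c)
gives
\[
 m_x(\eta^{t+1})-m_x(\eta^t)\le-\alpha\|v^t\|^2+\frac{\alpha^2}{2\nu}\|v^t\|^2
 \le-\frac\alpha2\|v^t\|^2 .
\]
Summing over $t<N$ and using $m_x(0)=0$ proves \eqref{key}.

For the last claim, pick $t<N$ with $\|v^t\|\le r$. Put
$y=\prox_{\nu h}(x+\eta^t)$ and $\zeta=\zeta_\nu(x+\eta^t)$. By
Lemma~\ref{lem:env}(a), $\zeta\in\partial h(y)$ and
$\|y-x\|\le\nu L_h^0+r/\ell\le\eps$. Also
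$\|p_x+P_x\zeta\|=\|v^t\|\le\eps$.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} Input: $\eps>0$, $x_0\in\M$, $c\in(0,1/2)$, $s\in(0,1)$,
$0<L_{\min}\le L_{\max}$.

For $j=0,1,\dots$:
\begin{enumerate}
\item Choose any $\ell_j\in[L_{\min},L_{\max}]$. Compute $(\eta_j,r_j)$ by
\eqref{inner}--\eqref{out} with $x=x_j$, $\ell=\ell_j$.
\item If $r_j\le\min\{1,\ell_j/2\}\,\eps$, return $x_j$.
\item Set $x_{j+1}=\Retr_{x_j}(\tau_j\eta_j)$, where $\tau_j$ is the first of
$1,s,s^2,\dots$ for which
$\Phi(x_{j+1})\le\Phi(x_j)-c\tau_jr_j^2/\ell_j$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:r}, Algorithm~1 stops at an
$\eps$-Riemannian critical point of \eqref{prob}. It uses $\Oc(\eps^{-2})$
gradients of $f$, subgradients of $g$, function values, and retractions, and
$\Oc(\eps^{-3})$ proximal mappings of $h$ and tangent projections.
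\end{theorem}
\begin{proof}
By Lemma~\ref{lem:maj} and \eqref{key}, for $\tau\in[0,1]$,
\[
 \Phi(\Retr_{x_j}(\tau\eta_j))\le\Phi(x_j)
 -\frac12\Big(1-\frac{L\tau}{\ell_j}\Big)\frac{\tau r_j^2}{\ell_j}.
\]
So Step 3 accepts every $\tau\le\bar\tau:=\min\{1,(1-2c)L_{\min}/L\}$. It
therefore makes at most $1+\lceil\log_s\bar\tau\rceil$ trials, and
$\tau_j\ge s\bar\tau$. Whenever Step 3 is reached, $r_j^2/\ell_j>\sigma\eps^2$
with $\sigma:=\min\{1/L_{\max},L_{\min}/4\}$, so $\Phi$ drops by at least
$cs\bar\tau\sigma\eps^2$. By Lemma~\ref{lem:env}(b),
$\Phi(x_0)-\inf_\M\Phi\le\Delta+\eps L_h^0/4$. Hence the algorithm stops at an
index
\[
 J\le\frac{\Delta+\eps L_h^0/4}{cs\bar\tau\sigma\,\eps^2},
\]
and $x_J$ is $\eps$-critical by Lemma~\ref{lem:key}.

Each iteration computes $p_{x_j}$ once. It then makes at most
$\lceil2L_h^0/(L_{\min}\eps)\rceil$ steps \eqref{inner}, each with one proximal
mapping and one projection. Each of its $\Oc(1)$ trials needs one retraction and
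one value of $\Phi$, that is, one proximal mapping and one value each of $f$,
$g$, and $h$. The counts follow.
\end{proof}

This completes the proof of the overall bound.

\subsection{An accelerated variant}
The proof of Theorem~\ref{thm:main} leaves room for acceleration. We use
Nesterov's classical estimate \cite[Theorem 10.34 and Remark 10.35]{Beck}.

\begin{fact}\label{fact}
Let $\varphi$ be $\delta$-strongly convex on a Euclidean space, with
$K$-Lipschitz gradient and minimizer $u^\star$. Starting from $u^{-1}=u^0$, let
$\hat u^t=u^t+\frac{t-1}{t+2}(u^t-u^{t-1})$ and
$u^{t+1}=\hat u^t-\nabla\varphi(\hat u^t)/K$. Then, for $N\ge1$,
\[
 \tfrac\delta2\|u^N-u^\star\|^2\le\varphi(u^N)-\varphi(u^\star)
 \le2K\|u^0-u^\star\|^2/(N+1)^2 .
\]
\end{fact}

The map $\zeta_\nu$ is the gradient of $h_\nu$ and is $\nu^{-1}$-Lipschitz
\cite[Theorem 6.60]{Beck}. So Fact~\ref{fact} applies to
$\varphi=m_x+\frac\ell2\|\cdot\|^2$ on $\T_x\M$, with $\delta=\ell$ and
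$K=\ell+\nu^{-1}$.

\begin{corollary}\label{cor}
In Algorithm~1, compute $\eta$ by $\lceil4\sqrt{K/\ell}\,\rceil$ accelerated
steps on $\varphi$ from $0$, put $r=\ell\|\eta\|$, and halve the threshold in
Step 2. Then Theorem~\ref{thm:main} holds with $\Oc(\eps^{-5/2})$ in place of
$\Oc(\eps^{-3})$.
\end{corollary}
\begin{proof}
By Fact~\ref{fact} and strong convexity,
\[
 \tfrac\ell2\|\eta-u^\star\|^2\le\varphi(\eta)-\varphi(u^\star)
 \le\tfrac\ell8\|u^\star\|^2\le\varphi(0)-\varphi(u^\star).
\]
Thus $\varphi(\eta)\le\varphi(0)=0$, which gives \eqref{key}. Also
$\|u^\star\|\le2\|\eta\|=2r/\ell$, and hence
$\|p_x+P_x\zeta_\nu(x+u^\star)\|=\ell\|u^\star\|\le2r$. Criticality follows as
in Lemma~\ref{lem:key}, with $u^\star$ and $2r$ in place of $\eta^t$ and $r$.
The proof of Theorem~\ref{thm:main} now applies with $\sigma/4$ in place of
$\sigma$, and each inner loop has $\Oc(\eps^{-1/2})$ steps.
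\end{proof}

\section{The original iRPDC algorithms and their complexity}\label{sec:orig}
We turn to the algorithms of \cite{JXCL}, and use Lemma~\ref{lem:maj} with $H=h$
and $\Phi=F$. Fix $\rho\in[0,1)$, $c\in(0,1-\rho/2)$, $s\in(0,1)$, and
$\beta_1>0$. At $x_j$, choose $\ell_j\in[L_{\min},L_{\max}]$, write
$P_j,p_j,m_j$ for $P_{x_j},p_{x_j},m_{x_j}$, and put
\[
 q_j(\eta):=m_j(\eta)+\tfrac{\ell_j}2\|\eta\|^2,\qquad
 \eps_j:=\min\{\ell_j^{-1},1\}\,\eps .
\]
This is the model of \cite{JXCL}, normalized so that $q_j(0)=0$. Each algorithm
below computes some $\eta_j\in\T_{x_j}\M$. Unless it stops, it sets
$x_{j+1}=\Retr_{x_j}(\tau_j\eta_j)$, where $\tau_j$ is the first of
$1,s,s^2,\dots$ that passes a linesearch test.

In both proofs, the test will accept every
$\tau\le\hat\tau:=\min\{1,(2-\rho-2c)L_{\min}/L\}$. Each linesearch then has
$\Oc(1)$ trials, and after $J$ completed iterations
\begin{equation}\label{W}
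 W:=\sum_{j<J}\tau_j\ell_j\eps_j^2
 \ge J\,s\hat\tau\min\{L_{\min},L_{\max}^{-1}\}\,\eps^2 .
\end{equation}
To get $J=\Oc(\eps^{-2})$, it thus suffices to bound $W$ independently of $J$
and $\eps$.

\subsection{The iRPDC framework}
Let $\eta_j^\star$ minimize $q_j$ on $\T_{x_j}\M$, so that
\begin{equation}\label{opt}
 p_j+P_j\zeta_j^\star=-\ell_j\eta_j^\star
 \quad\text{for some }\zeta_j^\star\in\partial h(x_j+\eta_j^\star).
\end{equation}
The framework admits any $\eta_j$ with
\begin{equation}\label{inex}
 q_j(\eta_j)\le-\tfrac{(1-\rho)\ell_j}{2}\|\eta_j\|^2+\mu_j
 +c\beta_1\ell_j\eps_j^2,\qquad
 \|\eta_j^\star\|\le R_j:=\kappa\|\eta_j\|+(\chi_j+\beta_2\eps_j^2)^{1/2}.
\end{equation}
Here $\kappa>0$, $\beta_2\ge0$, $\chi_j\ge0$, and
$\theta:=1-2(\beta_1\kappa^2+\beta_2)>0$. The partial sums of $\sum\chi_j$ and
$\sum\tau_j\mu_j$ are at most constants $\chi$ and $\mu$. The method returns
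$x_j$ if $R_j\le\eps_j$, and its linesearch test is
\begin{equation}\label{ls1}
 F(x_{j+1})\le F(x_j)-c\tau_j\ell_j(\|\eta_j\|^2-\beta_1\eps_j^2)+\tau_j\mu_j .
\end{equation}
The next result is \cite[Theorem 4.4]{JXCL}, and the proof condenses the
argument given there.

\begin{theorem}
Under Assumptions~\ref{as:f} and~\ref{as:r}, the framework stops after
$\Oc(\eps^{-2})$ iterations at an $\eps$-Riemannian critical point of
\eqref{prob}.
\end{theorem}
\begin{proof}
By \eqref{inex},
$m_j(\eta_j)\le-(1-\rho/2)\ell_j\|\eta_j\|^2+\mu_j+c\beta_1\ell_j\eps_j^2$. So
Lemma~\ref{lem:maj} shows that \eqref{ls1} accepts every $\tau\le\hat\tau$. If
$R_j>\eps_j$, then $(a+b)^2\le2a^2+2b^2$ gives
$\theta\eps_j^2<2\kappa^2(\|\eta_j\|^2-\beta_1\eps_j^2)+2\chi_j$. Multiply by
$\tau_j\ell_j$, sum over $j<J$, and use \eqref{ls1} to obtain
\[
 \theta W\le2\kappa^2(\Delta+\mu)/c+2L_{\max}\chi .
\]
At termination $\|\eta_j^\star\|\le\eps_j$, so $x_j$ is $\eps$-critical by
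\eqref{opt}.
\end{proof}

\subsection{iRPDC-AR}
For $\lambda$ in the normal space $(\T_{x_j}\M)^\perp$, let
$\psi_j(\lambda):=-\min_{u\in\E}\{q_j(u)+\ip\lambda u\}$. The minimizer is
$u_j(\lambda)=\prox_{h/\ell_j}(x_j-(p_j+\lambda)/\ell_j)-x_j$. Since $q_j$ is
$\ell_j$-strongly convex, $\psi_j$ is convex and its gradient
$\nabla\psi_j(\lambda)=-(I-P_j)u_j(\lambda)$ is $\ell_j^{-1}$-Lipschitz
\cite[Corollary 4.21 and Theorem 5.26]{Beck}.

The algorithm takes $\beta_1<1/(2+8c)$, $\omega_0>0$, and $a>1$. With
$A_{-1}=0$, put
\[
 A_j:=\tau_j\ell_j\|\eta_j\|^2,\qquad w_j:=\omega_0\ell_j(j+1)^{-a},\qquad
 b_j:=\tfrac\rho2A_{j-1}+w_j+c\beta_1\ell_j\eps_j^2 .
\]
The algorithm uses AR, recalled below, to find $\widetilde\lambda$ with
\begin{equation}\label{tol}
 \|\nabla\psi_j(\widetilde\lambda)\|\le e_j:=
 \min\{b_j/(2L_h^0),\,4L_h^0/\ell_j\}.
\end{equation}
It sets $u_j=u_j(\widetilde\lambda)$ and $\eta_j=P_ju_j$. Its linesearch test is
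\begin{equation}\label{ls2}
 F(x_{j+1})+\tfrac\rho2A_j\le F(x_j)+\tfrac\rho2A_{j-1}-cA_j
 +c\beta_1\tau_j\ell_j\eps_j^2+w_j .
\end{equation}
In this notation, the stopping test printed in \cite{JXCL} is
$\|\eta_j\|+2(b_j/\ell_j)^{1/2}\le\eps_j$. It can fail at every iteration.

\begin{example}\label{ex}
Let $\M=\E=\R$, $\Retr_x(\eta)=x+\eta$, $h=g=0$, and $L_h^0=1$. Let $f$ be
smooth, convex, and Lipschitz, with $f''$ bounded and $f(x)=x^2$ on $[-1,1]$.
Take $\rho=0.99$, $c=10^{-4}$, and $\beta_1=0.99/(2+8c)$, as in the experiments
of \cite{JXCL}. For $\eps\in(0,1]$, choose $x_0=1$, $\ell_0=2/(1-0.3\eps)$, and
$\ell_j=1$ for $j\ge1$. All $\ell_j$ lie in $[1,3]$, and
$\eta_j=-f'(x_j)/\ell_j$.

At $j=0$ we have $|\eta_0|\ge0.7>\eps_0$. The unit step gives $x_1=0.3\eps$ and
$A_0=2(1-0.3\eps)$. It passes \eqref{ls2}, because
$(\rho/2+c)A_0\le1-0.3\eps\le F(x_0)-F(x_1)$. For $j\ge1$ the unit step gives
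$x_{j+1}=-x_j$. It passes \eqref{ls2}, because
$A_j=0.36\eps^2\le\min\{A_{j-1},\beta_1\eps^2\}$. Hence, for all $j\ge1$,
\[
 |\eta_j|+2b_j^{1/2}\ge0.6\eps+(2\rho A_{j-1})^{1/2}\ge1.2\eps>\eps_j .
\]
\end{example}

Only the test is at fault, and we replace it by
\begin{equation}\label{stop}
 \|u_j\|\le\eps_j .
\end{equation}
Multiplying the two bounds in \eqref{tol} gives $e_j^2\le2b_j/\ell_j$, so
\begin{equation}\label{pyth}
 \|u_j\|^2=\|\eta_j\|^2+\|\nabla\psi_j(\widetilde\lambda)\|^2
 \le\|\eta_j\|^2+2b_j/\ell_j .
\end{equation}
Thus \eqref{stop} holds whenever the printed test does. Moreover, $u_j$
certifies criticality directly. This removes the duality-gap estimate of
$\|\eta_j^\star\|$ used in \cite{JXCL}.

To describe AR, drop the index $j$. Put $\lambda_{-1}=0$, $\delta_{-1}=0$, and
$S=\lceil\log_4(2L_h^0/(\ell e))\rceil\ge0$. For $i=0,\dots,S$, let
\[
 \delta_i=\frac{4^ie}{8L_h^0},\qquad
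 \varphi_i(\lambda)=\psi(\lambda)
 +\sum_{k=0}^i\frac{\delta_k-\delta_{k-1}}2\|\lambda-\lambda_{k-1}\|^2 .
\]
Obtain $\lambda_i$ from $\lambda_{i-1}$ by
$1+\lceil16(1+1/(\ell\delta_i))^{1/2}\rceil$ steps of Fact~\ref{fact} on
$\varphi_i$, with $K=\ell^{-1}+\delta_i$. Up to additive constants, the
$\varphi_i$ are the subproblems of \cite{JXCL}. The step count printed there has
$\ell$ in place of the Lipschitz constant $\ell^{-1}$, which we treat as a
misprint. The following lemma and its argument are due to Lan, Ouyang, and Zhang
\cite{LOZ}. We include the proof for completeness.

\begin{lemma}\label{lem:ar}
The point $\widetilde\lambda=\lambda_S$ satisfies \eqref{tol} and costs
$\Oc\big((L_h^0/(\ell e))^{1/2}\big)$ proximal mappings.
\end{lemma}
\begin{proof}
By \eqref{opt}, $z_{-1}:=-(I-P)\zeta^\star$ satisfies $u(z_{-1})=\eta^\star$. So
it minimizes $\varphi_{-1}:=\psi$, and $\|z_{-1}\|\le L_h^0$. For $i\ge0$, let
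$z_i$ minimize $\varphi_i$. Put $D_i=\|z_i-\lambda_i\|$. Adding
$\varphi_i(z_i)\le\varphi_i(z_{i-1})$ and
$\varphi_{i-1}(z_{i-1})\le\varphi_{i-1}(z_i)$ gives
$\|z_i-\lambda_{i-1}\|\le D_{i-1}$. Hence $\|z_i-z_{i-1}\|\le2D_{i-1}$, and
Fact~\ref{fact} gives $D_i\le D_{i-1}/8\le8^{-i-1}L_h^0$. It follows that, for
$0\le k\le S$,
\[
 \|z_S-\lambda_{k-1}\|\le D_{k-1}+2\sum_{i=k}^{S-1}D_i\le2\cdot8^{-k}L_h^0 .
\]
Since $\nabla\varphi_S(z_S)=0$ and $\delta_S<\ell^{-1}\le4\delta_S$,
\[
 \|\nabla\psi(\lambda_S)\|
 \le4\delta_SD_S+\sum_{k=0}^S\delta_k\|z_S-\lambda_{k-1}\|
 \le\frac e{16}+\frac e2<e .
\]
Stage $i$ takes $\Oc((\ell\delta_i)^{-1/2})$ steps, and these counts form a
geometric series.
\end{proof}

\begin{theorem}
Under Assumptions~\ref{as:f} and~\ref{as:r}, iRPDC-AR with the test \eqref{stop}
stops at an $\eps$-Riemannian critical point of \eqref{prob}. It uses
$\Oc(\eps^{-2})$ outer iterations, gradients, and retractions, and
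$\Oc(\eps^{-3})$ inner iterations and proximal mappings.
\end{theorem}
\begin{proof}
By the optimality of $u_j$, the vector
$\zeta=-(p_j+\widetilde\lambda+\ell_ju_j)$ lies in $\partial h(x_j+u_j)$, and
$p_j+P_j\zeta=-\ell_j\eta_j$. As $\|\eta_j\|\le\|u_j\|$, the test \eqref{stop}
implies that $x_j$ is $\eps$-critical.

Since $\|u_j-\eta_j\|\le e_j$ and $\|\zeta\|\le L_h^0$,
\[
 h(x_j+\eta_j)-h(x_j)\le L_h^0e_j+\ip\zeta{u_j}\le2L_h^0e_j+\ip\zeta{\eta_j}.
\]
Thus $m_j(\eta_j)\le-\ell_j\|\eta_j\|^2+b_j$, and Lemma~\ref{lem:maj} shows that
\eqref{ls2} accepts every $\tau\le\hat\tau$.

Let $\Omega=\omega_0L_{\max}\sum_{j\ge1}j^{-a}$. Summing \eqref{ls2} gives
$\sum_{j<J}A_j\le(\Delta+\Omega)/c+\beta_1W$. For $j<J$ the test \eqref{stop}
fails, so \eqref{pyth} gives $\tau_j\ell_j\eps_j^2\le A_j+2\tau_jb_j$. Therefore
\[
 W\le(1+\rho)\sum_{j<J}A_j+2\Omega+2c\beta_1W
 \le\frac{2(\Delta+\Omega)}c+2\Omega+(2+2c)\beta_1W .
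\]
Because $(2+2c)\beta_1<1$, this bounds $W$, and $J=\Oc(\eps^{-2})$ by \eqref{W}.
Finally, $b_j\ge c\beta_1\ell_j\eps_j^2$ gives $1/e_j=\Oc(\eps^{-2})$. By
Lemma~\ref{lem:ar}, each inner loop has $\Oc(\eps^{-1})$ steps.
\end{proof}

\section{Conclusions}\label{sec:end}
The bounds of \cite{JXCL} follow from two observations. Smoothing $h$ at scale
$\eps$ leaves the majorization constant unchanged, so one gradient and $\Oc(1)$
retractions can serve $\Oc(\eps^{-1})$ tangent steps. The root mean square of
the gradients along those steps then yields either criticality or a decrease of
order $\eps^2$. Our results are worst-case bounds, and we make no claim about
the practical speed of Algorithm~1 relative to iRPDC. We also do not know
whether the exponent $5/2$ in Corollary~\ref{cor} is optimal.

\end{document}
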